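\documentclass[twocolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{property}{Property}
\newtheorem{example}{Example}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Zp}{\mathbb{Z}^{+}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{On Computing the Optimal Duration of Spectrum Leases
under Unimodality: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main result of Saha, Abouzeid,
Khan and Matinmikko-Blue on the duration of spectrum leases. A
regulator picks an integer lease duration, and $N$ operators, none of
whom can afford a lease longer than $\Lambda$, decide whether to
enter the market. Assume, as those authors do, that for each fixed
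set of entrants every operator's expected revenue is unimodal in the
duration (rising strictly to its peak) and spectrum utilization is
quasiconvex in it. Then a duration that maximizes utilization can be
found exactly with $\mathcal{O}(N^{2}\log\Lambda+N^{3})$ evaluations
of expected revenue. The original proof constructs all possible sets
of entrants by two nested sweeps. We instead attach to each operator
one non-decreasing integer counter whose residue modulo $3$ gives its
entry decision. The search procedure, its correctness and its cost
all follow from this monotonicity. We also give a short derivation of
the optimal duration in a homogeneous Gaussian market.
\end{abstract}

\begin{IEEEkeywords}
Spectrum license, lease duration, Stackelberg game, unimodality,
binary search
\end{IEEEkeywords}

\section{Introduction}

A regulator who auctions wireless channels must decide how long the
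winners keep them. Short leases let the channels follow customer
demand. They may also pay too little to attract operators, while long
leases may cost more than some operators can afford. The set of
competitors therefore changes with the lease duration, and spectrum
utilization can jump at every change.

Saha, Abouzeid, Khan and Matinmikko-Blue \cite{source} model this
tradeoff as a Stackelberg game with $N$ operators and solve it in two
settings. \textit{First}, they give a formula for the optimal
duration when the operators are identical
\cite[Proposition~3]{source}. \textit{Second}, and this is their main
result, they treat heterogeneous markets with incomplete information.
Under unimodality assumptions on revenue and utilization, they
compute an optimal duration with
$\mathcal{O}(N^{2}\log\Lambda+N^{3})$ revenue evaluations, where
$\Lambda$ is the longest lease that any operator can afford
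\cite[Section~III-C and Proposition~4]{source}. The proof recasts the
problem as an optimization over sets of operators. It generates these
sets by sweeping a sorted list of events, building and sweeping a
second such list at each stage of the first.

In this paper, we reach the same optimum within the same bound and
under the same assumptions, by a simpler algorithm with a much
shorter proof. The obstacle is that an operator may enter and leave
the market many times as the duration grows. We show that its
decision is nevertheless determined by the last ternary digit of a
non-decreasing counter with at most $6N$ values. Binary search can
then be applied to each operator separately.

The closest earlier work is \cite{source}, with its preliminary
version \cite{dyspan}. We know of no other proof of its main result.
A companion paper \cite{partition} studies spectrum partitioning in a
similar game and uses grid search for the regulator's problem. We
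take from \cite{source} the model, the hypotheses, the $2N$
thresholds at which the set of potential entrants can change, and the
idea of testing only the ends of intervals on which the set of
entrants is fixed. Our other tools are also known. Stepping through
the jumps of a monotone function by bisection is standard, and is
used for optimal contracts in \cite{contracts}. Comparing neighboring
terms to locate the peak of a unimodal sequence is folklore. For the
homogeneous market, we use regression on the ranking variable, as in
the theory of concomitants of order statistics \cite{david}, and the
averaging argument familiar for means of exchangeable variables
\cite{marshall}. What we add is the counter and the resulting proof.

In Section~\ref{sec:model}, we recall the model and state the
hypotheses. In Section~\ref{sec:game}, we state the regulator's
problem. In Section~\ref{sec:hom}, we solve it for a homogeneous
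Gaussian market, without the double integrals of
\cite[Appendices~B and~C]{source}. This is the first contribution of
the paper. In Section~\ref{sec:het}, we introduce the counter and
prove the main result, Theorem~\ref{thm:main}. This is the second and
principal contribution. Its proof is contained entirely in that
section. None of our proofs relies on a result of \cite{source}.

\section{Problem Formulation}\label{sec:model}

We describe the market in Section~\ref{sec:system}, define revenue
and utilization in Section~\ref{sec:functions}, and list the
hypotheses on them in Section~\ref{sec:properties}. An interval
$[u,v]$ of lease durations always consists of integers.

\subsection{System Model}\label{sec:system}

The market has $N$ operators and $M\geq1$ identical channels, which
are auctioned every $T\in\Zp$ time slots. While operator $k$ holds a
channel, its revenue per slot is a stationary Gaussian autoregressive
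process. The process has mean $\mu_k>0$ and covariance
$\sigma_k^{2}a_k^{|i-j|}$ between slots $i$ and $j$, where
$\sigma_k>0$, $0\leq a_k<1$ and $0^0=1$. The revenue $Y_k$ over one
lease is thus Gaussian with mean $\mu_kT$ and standard deviation
$\sigma_kw_k(T)$, where
\begin{equation}
w_k(T)^{2}=\sum_{i=1}^{T}\sum_{j=1}^{T}a_k^{|i-j|}.\label{eq:w}
\end{equation}
The bid $\widehat{Y}_k$ is jointly Gaussian with $Y_k$, has the same
mean and variance, and has correlation $\rho_k$ with it, where
$0\leq\rho_k<1$. The pairs $(Y_k,\widehat{Y}_k)$ are independent
across operators. If $\cS$ is the set of entrants, its
$\min(M,|\cS|)$ highest bidders win one channel each.

Operator $k$ requires an expected revenue of at least $\lambda_k>0$
per lease, and can afford a duration of at most $\Lambda_k\in\Zp$. We
write $\Lambda=\max_k\Lambda_k$.

\subsection{Revenue and Objective Function}\label{sec:functions}

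For $k\in\cS$, let $W_k$ be the event that $k$ wins a channel. The
\textit{revenue function} and the \textit{objective function}, which
measures spectrum utilization, are
\begin{align}
\cR_k(\cS,T)&=E\left[Y_k\ind_{W_k}\right],\label{eq:R}\\
U(\cS,T)&=\frac{1}{T}\sum_{k\in\cS}\cR_k(\cS,T).\label{eq:U}
\end{align}
In particular, $\cR_k(\{k\},T)=\mu_kT$ and $U(\emptyset,T)=0$. The
next proposition is needed only for the homogeneous market.

\begin{prop}\label{prop:form}
Let $\mu_k=\mu$ and $a_k=a$ for all $k$, and write $w$ for the common
function $w_k$. Then
\begin{equation}
\cR_k(\cS,T)=\alpha T+\beta w(T),\label{eq:form}
\end{equation}
where $\alpha>0$ and $\beta\geq0$ may depend on $k$ and $\cS$ but not
on $T$. Moreover, $\cR_k(\cS,T)$ is strictly increasing in $T$, and
$U(\cS,T)$ is non-increasing in $T$.
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:form}.
\end{IEEEproof}

\subsection{Assumed Properties of the Two Functions}
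\label{sec:properties}

The solution of the game in \cite{source} assumes three properties,
for every set $\cS$ and every $k\in\cS$. We keep their numbering.

\begin{property}\label{p1}
$\cR_k(\cS,\cdot)$ is unimodal: there is a peak
$P\in\Zp\cup\{\infty\}$ such that $\cR_k(\cS,T+1)>\cR_k(\cS,T)$
exactly when $T<P$.
\end{property}

\begin{property}\label{p2}
Adding operators to $\cS$ does not increase $\cR_k(\cS,T)$.
\end{property}

\begin{property}\label{p3}
$U(\cS,\cdot)$ is quasiconvex: for $u\leq T\leq v$,
\[
U(\cS,T)\leq\max\left(U(\cS,u),U(\cS,v)\right).
\]
\end{property}

Property~\ref{p3} covers all the shapes allowed in \cite{source},
namely monotone functions and unimodal functions with a minimum.
Property~\ref{p1} covers the unimodal functions to which the
Fibonacci search of \cite{source} applies, and also allows plateaus
after the peak.

For heterogeneous markets these properties are hypotheses in
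\cite{source}, supported by numerical evidence, and they are
hypotheses here as well. This is unavoidable.
Appendix~\ref{app:examples} gives a Gaussian market in which
Property~\ref{p3} fails. It also shows that, for general revenue
functions, no bound logarithmic in $\Lambda$ is possible if plateaus
are allowed on both sides of the peak. On the other hand,
Proposition~\ref{prop:form} proves Properties~\ref{p1} and~\ref{p3}
whenever the operators share $\mu$ and $a$.

\section{Stackelberg Game Formulation and Solution}

We state the regulator's problem in Section~\ref{sec:game}. We solve
it for identical operators in Section~\ref{sec:hom}, and under
Properties~\ref{p1} and~\ref{p3} in Section~\ref{sec:het}.

\subsection{The Two Stages of the Game}\label{sec:game}

In Stage-1 the regulator announces $T$, and in Stage-2 the operators
decide whether to enter. Under incomplete information the regulator
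has a point estimate of each parameter, and uses only these estimates
to predict Stage-2. From now on, all parameters and functions
therefore denote the regulator's versions, which carry hats and
tildes in \cite{source}. Under complete information they are the true
ones.

Operator $k$ stays out if $T>\Lambda_k$. By Property~\ref{p2} it
earns at most $\mu_kT$, so it also stays out if $\mu_kT<\lambda_k$.
The potential entrants are thus
\begin{equation}
\cL(T)=\{k:\lambda_k/\mu_k\leq T\leq\Lambda_k\}.\label{eq:L}
\end{equation}
Each of them maximizes its worst-case payoff, and enters when
indifferent. By Property~\ref{p2} again, its worst case is that all
of $\cL(T)$ enter. Hence the entrants are
\begin{equation}
\cS(T)=\{k\in\cL(T):\cR_k(\cL(T),T)\geq\lambda_k\}.\label{eq:S}
\end{equation}
The regulator's problem, as in \cite[Section~III-A]{source}, is
\[
OP1:\qquad\max_{T\in\Zp}\;U(T),\qquad U(T)=U(\cS(T),T).
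\]

\subsection{Solution for a Homogeneous Market with Complete
Information}\label{sec:hom}

Let every operator have the parameters
$(\mu,\sigma,a,\rho,\lambda,\Lambda)$, where in this subsection
$\Lambda=\infty$ is allowed. Write $\cR(N,T)$ for the revenue of one
operator when all $N$ enter. As in \cite{source}, we extend it to
real durations $t\geq0$ by using in (\ref{eq:form}) the closed form
of (\ref{eq:w}),
\begin{equation}
w(t)^{2}=\frac{(1-a^{2})t-2a(1-a^{t})}{(1-a)^{2}}.\label{eq:closed}
\end{equation}

\begin{prop}\label{prop:hom}
In a homogeneous market, let $T_0$ be the least $T\in\Zp$ with
$\min(\mu T,\cR(N,T))\geq\lambda$. If $T_0\leq\Lambda$, then $T_0$
solves $OP1$, with value $N\cR(N,T_0)/T_0$. Otherwise $U(T)=0$ for
every $T$. Under Property~\ref{p2}, $T_0=\lceil\theta\rceil$, where
$\theta>0$ is the unique solution of $\cR(N,\theta)=\lambda$.
\end{prop}
\begin{IEEEproof}
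See Appendix~\ref{app:hom}.
\end{IEEEproof}

In words, identical operators enter together, and once they have
entered a longer lease cannot raise utilization. This recovers
\cite[Proposition~3]{source}.

\subsection{Solution for a Heterogeneous Market with Incomplete
Information}\label{sec:het}

The Gaussian model plays no part in this subsection. The $\cR_k$ may
be any real functions, with $U$, $\cL$ and $\cS$ defined by
(\ref{eq:U}), (\ref{eq:L}) and (\ref{eq:S}). The argument therefore
also covers the generalized models of \cite[Section~II-C]{source}
whenever they satisfy Properties~\ref{p1} and~\ref{p3}.

The counter has two parts. The \textit{first} counts the thresholds
in (\ref{eq:L}) that have been passed,
\[
c(T)=\left|\{j:T\geq\lambda_j/\mu_j\}\right|
+\left|\{j:T>\Lambda_j\}\right|.
\]
Each of these $2N$ inequalities stays true once it becomes true. So
$c$ is non-decreasing, and $c(T+1)=c(T)$ implies $\cL(T+1)=\cL(T)$.
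The \textit{second} part is the status of operator $k$,
\[
p_k(T)=\begin{cases}
1 & \text{if }k\in\cS(T),\\
2 & \text{if }k\in\cL(T)\setminus\cS(T)\text{ and}\\
  & \quad\cR_k(\cL(T),T+1)\leq\cR_k(\cL(T),T),\\
0 & \text{otherwise.}
\end{cases}
\]
For a potential entrant, the values $0$, $1$ and $2$ say that the
lease is too short, acceptable and too long. The \textit{counter} of
operator $k$ is
\[
\phi_k(T)=3c(T)+p_k(T),
\]
so that
\begin{equation}
k\in\cS(T)\iff\phi_k(T)\equiv1\pmod 3.\label{eq:mod}
\end{equation}

\begin{example}
Let $N=2$, $\mu_1=\mu_2=1$, $\cR_k(\cS,T)=T/|\cS|$,
$(\lambda_1,\lambda_2)=(3,5)$ and $(\Lambda_1,\Lambda_2)=(8,12)$. On
the intervals $[1,2]$, $[3,4]$, $[5,5]$, $[6,8]$ and $[9,12]$,
operator $1$ is out, in, out, in and out. Its counter reads $0$, $4$,
$6$, $7$ and $9$.
\end{example}

\begin{prop}\label{prop:mono}
Under Property~\ref{p1}, each $\phi_k$ is non-decreasing.
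\end{prop}
\begin{IEEEproof}
Compare $T$ with $T+1$. If $c$ increases, then $3c$ gains at least
$3$ while $p_k$ loses at most $2$. Otherwise $\cL(T)=\cL(T+1)=\cL$,
and we need $p_k(T)\leq p_k(T+1)$. Both are $0$ if $k\notin\cL$. If
$k\in\cL$, let $P$ be the peak of $f=\cR_k(\cL,\cdot)$.

For $T<P$, we have $f(T)<f(T+1)$. So $p_k(T)\neq2$, and $p_k(T)=1$
implies $p_k(T+1)=1$.

For $T\geq P$, we have $f(T)\geq f(T+1)\geq f(T+2)$. So
$p_k(T+1)\neq0$, and $p_k(T+1)=1$ implies $p_k(T)=1$.
\end{IEEEproof}

The level sets of $\phi_k$ in $[1,\Lambda]$ are therefore intervals,
and binary search finds the right end of each one from its left end.
Algorithm~\ref{alg} evaluates $U$ at both ends of every level set.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{Solving $OP1$ under Properties~\ref{p1} and~\ref{p3}}
\label{alg}
$T^{*}\leftarrow\Lambda+1$, $U^{*}\leftarrow0$\;
\For{$k\leftarrow1$ \KwTo $N$}{
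  $u\leftarrow1$\;
  \While{$u\leq\Lambda$}{
    Find by binary search the largest $v\in[u,\Lambda]$ with
    $\phi_k(v)=\phi_k(u)$\;
    For $T=u,v$: if $U(T)>U^{*}$, set
    $(T^{*},U^{*})\leftarrow(T,U(T))$\;
    $u\leftarrow v+1$\;
  }
}
\Return{$T^{*}$, $U^{*}$}
\end{algorithm}

\begin{thm}\label{thm:main}
Under Properties~\ref{p1} and~\ref{p3}, Algorithm~\ref{alg} returns
an optimal solution of $OP1$ and its value, using at most
\[
12N^{2}\left(\lceil\log_2\Lambda\rceil+2N+1\right)
=\mathcal{O}\left(N^{2}\log_2\Lambda+N^{3}\right)
\]
evaluations of the revenue functions.
\end{thm}
\begin{IEEEproof}
\textit{Optimality.} Every $T>\Lambda$ has $U(T)=0$, and line~1
accounts for these durations. Let $T\leq\Lambda$. For each $k$, take
the level set of $\phi_k$ in $[1,\Lambda]$ that contains $T$, and let
$[u,v]$ be the intersection of these $N$ intervals. Each of $u$ and
$v$ is an end of one of them, so the algorithm tests both. By
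(\ref{eq:mod}), the set of entrants is constant on $[u,v]$.
Property~\ref{p3} gives $U(T)\leq\max(U(u),U(v))\leq U^{*}$.

\textit{Cost.} On $[1,\Lambda]$ we have $c\leq2N-1$, and so
$0\leq\phi_k<6N$. The while loop therefore makes at most $6N^{2}$
passes in all. A pass computes at most $\lceil\log_2\Lambda\rceil+1$
values of $\phi_k$, each with at most two revenue evaluations. It
also computes two values of $U$, each with at most $2N$ evaluations
by (\ref{eq:S}) and (\ref{eq:U}). Multiplying gives the bound.
\end{IEEEproof}

Counting revenue evaluations is the convention of \cite{source}, but
the remaining work obeys the same asymptotic bound. At the start of a
pass, compute $\cL(u)$ and the next duration at which $c$ increases,
in $\mathcal{O}(N)$ steps. A probe at or beyond that duration is
rejected at once, and any other probe uses the stored set. Each pass
thus takes $\mathcal{O}(N+\log\Lambda)$ further steps. The optimal
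set of entrants $\cS(T^{*})$ is found while computing $U(T^{*})$ and
can be stored with it.

We close this section with a comparison of the two proofs, given in
Table~\ref{tab}. The saving comes from never merging the decisions of
different operators. Their level sets are intersected only in the
proof, so nothing has to be sorted, and simultaneous events need no
special treatment.

\begin{table}[t]
\caption{The steps of the two proofs.}\label{tab}
\centering
\begin{tabular}{|p{4.6cm}|p{3.2cm}|}
\hline
\textbf{In \cite{source}} & \textbf{Here}\\
\hline
Reformulation over a family of sets, with a second auxiliary family
& Not needed\\
\hline
Two nested sweeps of sorted event lists, with set updates and a rule
for ties
& One counter per operator (Proposition~\ref{prop:mono})\\
\hline
Fibonacci search for a peak, two binary searches, and three cases for
their outcome
& Binary search on the counter\\
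\hline
Cost analysis of the nested loops and lists
& The bound $0\leq\phi_k<6N$\\
\hline
Testing the ends of intervals & The same\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

When revenue is unimodal in the lease duration, an operator's entry
decision can be read from a non-decreasing counter with at most $6N$
values. When utilization is also quasiconvex, this single fact yields
an optimal lease duration within the bound of \cite{source}. The two
assumptions hold for Gaussian markets with a common mean and a common
autocorrelation, but quasiconvexity does not hold for every Gaussian
market.

We leave two questions open: (a) Which other Gaussian markets satisfy
both assumptions? (b) Can every Gaussian market be solved with a
number of revenue evaluations polynomial in $N$ and $\log\Lambda$?

\appendices

\section{Proof of Proposition~\ref{prop:form}}\label{app:form}

Write $\widehat{Y}_j=\mu T+\sigma_jw(T)Z_j$, where the $Z_j$ are
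independent standard Gaussians. The bids are ranked in the same order
as the $\sigma_jZ_j$, so the joint law of $Z_k$ and $\ind_{W_k}$ does
not depend on $T$. Gaussian regression gives
\[
E[Y_k\mid Z_1,\ldots,Z_N]=\mu T+\rho_k\sigma_kw(T)Z_k.
\]
Multiplying by $\ind_{W_k}$ and taking expectations, we obtain
(\ref{eq:form}) with
\[
\alpha=\mu\Pr[W_k],\qquad
\beta=\rho_k\sigma_kE\left[Z_k\ind_{W_k}\right].
\]
Given the other bids, $W_k$ is, up to a null set, the event
$\{Z_k>z\}$ for some $z$ with $-\infty\leq z<\infty$. This event has
positive probability, and
$E[Z_k\ind_{\{Z_k>z\}}]=e^{-z^{2}/2}/\sqrt{2\pi}\geq0$. Hence
$\alpha>0$ and $\beta\geq0$.

The terms of (\ref{eq:w}) are non-negative, so $w$ is non-decreasing
and $\cR_k(\cS,T)$ is strictly increasing. By (\ref{eq:U}) and
(\ref{eq:form}), it remains to show that $w(T)/T$ is non-increasing,
a step that is asserted without proof in \cite[Appendix~D]{source}.

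Let $X_1,\ldots,X_{T+1}$ have covariances $a^{|i-j|}$. Omit one of
them, and let $t_1<\cdots<t_T$ be the remaining indices. Since
$|t_i-t_j|\geq|i-j|$, the sum of the remaining variables has variance
$\sum_{i,j}a^{|t_i-t_j|}\leq w(T)^{2}$. The $T+1$ sums obtained in
this way add up to $T(X_1+\cdots+X_{T+1})$. The triangle inequality
for standard deviations now gives $Tw(T+1)\leq(T+1)w(T)$, as
required.

\section{Proof of Proposition~\ref{prop:hom}}\label{app:hom}

By (\ref{eq:L}) and (\ref{eq:S}), all operators enter if
$T\leq\Lambda$ and $\min(\mu T,\cR(N,T))\geq\lambda$, and none enters
otherwise. By Proposition~\ref{prop:form}, this minimum increases to
infinity with $T$, so entry occurs exactly for
$T_0\leq T\leq\Lambda$. On that range $U(T)=N\cR(N,T)/T$, which is
positive and non-increasing by the same proposition. Elsewhere
$U(T)=0$. This proves the first two claims.

Under Property~\ref{p2} we have $\cR(N,T)\leq\mu T$, so $T_0$ is the
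least $T\in\Zp$ with $\cR(N,T)\geq\lambda$. It remains to pass to
real durations. Formulas (\ref{eq:w}) and (\ref{eq:closed}) agree on
the integers, since both vanish at $0$ and both grow by
$(1+a-2a^{T+1})/(1-a)$ from $T$ to $T+1$. If $a=0$, then
$w(t)^{2}=t$. If $a=e^{-x}$ with $x>0$, the numerator of
(\ref{eq:closed}) has derivative
\[
1-a^{2}-2xa^{t+1}\geq2a(\sinh x-x)>0.
\]
Thus $\cR(N,t)=\alpha t+\beta w(t)$ increases continuously and
strictly from $0$ to $\infty$. So $\theta$ exists and is unique, and
$T_0=\lceil\theta\rceil$.

\section{Two Examples Concerning the Hypotheses}\label{app:examples}

These examples are not used in any proof above.

\subsection{Property~\ref{p3} can fail in the Gaussian model}

Take $N=2$, $M=1$, $\mu_k=\mu$, $\sigma_k=\sigma$, $a_1=3/4$,
$a_2=0$, $\rho_1=\rho>0$ and $\rho_2=0$. Operator $1$ wins when the
centered Gaussian $D=\widehat{Y}_1-\widehat{Y}_2$ is positive.
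Regression on $D$ gives
\[
\cR_1(\{1,2\},T)=\frac{\mu T}{2}
+\frac{\operatorname{Cov}(Y_1,D)}{\sqrt{2\pi\operatorname{Var}D}},
\]
where $\operatorname{Cov}(Y_1,D)=\rho\sigma^{2}w_1(T)^{2}$ and
$\operatorname{Var}D=\sigma^{2}(w_1(T)^{2}+T)$. Since $Y_2$ is
independent of $D$, we have $\cR_2(\{1,2\},T)=\mu T/2$. Therefore
$U(\{1,2\},T)=\mu+\rho\sigma\sqrt{g(T)/(2\pi)}$, where
\[
g(T)=\frac{w_1(T)^{4}}{T^{2}\left(w_1(T)^{2}+T\right)}.
\]
Here $g(1)=1/2$ and $g(2)=49/88>1/2$. Each row of the sum
(\ref{eq:w}) is at most $(1+a_1)/(1-a_1)=7$, so
$g(T)<w_1(T)^{2}/T^{2}\leq7/T$, and $g(14)<1/2$. Utilization at $T=2$
thus exceeds its values at both $T=1$ and $T=14$.

If $\lambda_k=\mu/2$ and $\Lambda_k=14$, both operators enter
throughout $[1,14]$. Testing only the ends of this interval, as both
\cite{source} and Algorithm~\ref{alg} do, then misses the optimum.

\subsection{Plateaus on both sides of the peak prevent fast search}

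Take $N=2$, $\mu_k=2$, $\Lambda_k=\Lambda$, $\lambda_1=2$,
$\lambda_2=1$ and $\cR_k(\{k\},T)=2T$. For an unknown
$T_1\in[1,\Lambda]$, let
\begin{align*}
\cR_1(\{1,2\},T)&=1+\ind_{\{T=T_1\}},\\
\cR_2(\{1,2\},T)&=2T-\ind_{\{T=T_1\}}.
\end{align*}
The first of these functions is constant on each side of its peak,
and the other revenue functions are strictly increasing.
Property~\ref{p2} holds. So does Property~\ref{p3}, because
$U(\{1,2\},T)=2+1/T$ and $U(\{k\},T)=2$. On $[1,\Lambda]$, operator
$2$ always enters and operator $1$ enters only at $T_1$, so $T_1$ is
the unique optimum. An evaluation at any $T\neq T_1$ reveals only
that $T\neq T_1$. A deterministic algorithm therefore needs at least
$\Lambda-1$ evaluations in the worst case.

\end{document}
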